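# Clifford-scrambled W states take n^{2/3} copies to verify across devices and n copies to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies two remote parties need to estimate the overlap of unknown states of the form $C|W_n\rangle$, where $C$ is a real Clifford unitary. With local operations and classical communication, $\Theta((n/\epsilon)^{2/3})$ copies are necessary and sufficient, for errors $\epsilon$ from a small constant down to order $n^{-1/2}$. Learning such a state takes $\Theta(n)$ copies. These states can therefore be compared using too few copies for either party to find out what they are. Our protocol needs only one-way communication, handles complex amplitudes, and allows one of the two states to be arbitrary. The lower bound holds for any number of rounds. The saving depends on the amplitudes having equal moduli: if the moduli may vary, even by a logarithmic factor, the optimal number of copies becomes $\Theta(n/\log n)$.

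## I. Introduction

In cross-device verification, Alice holds copies of $\rho$, Bob holds copies of $\sigma$, and they estimate $\operatorname{tr}(\rho\sigma)$ by local operations and classical communication (LOCC) [1]. For arbitrary states in a known space of dimension $d$, this takes $\Theta(\sqrt d)$ copies at fixed accuracy [2]. For structured states, Pauli sampling can do much better [3].

Denzler, Varona, Guaita and Carrasco [4] introduced the family $\mathrm{CW}(n)$ of $W$ states scrambled by real Clifford unitaries. They proved that their protocol rDIPE verifies these states efficiently, although learning methods for matrix product states and for $t$-doped states do not apply. They offered this as evidence that verification can outperform learning each state and sharing its description.

That evidence concerns particular learning methods. All states of polynomial stabilizer extent, including $\mathrm{CW}(n)$, are now known to be learnable in polynomial time [5, 6]. This leaves a basic question, which to our knowledge has not been studied: *is it really cheaper to verify a CW state than to learn it, and by how much?* At fixed accuracy, the analysis of rDIPE gives $O(n^4)$ copies, and learning by classical shadows [7] gives $O(n^2)$. If both states lay in a known $n$-dimensional subspace, $O(\sqrt n)$ would suffice.

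We show that verification takes $\Theta(n^{2/3})$ copies and learning takes $\Theta(n)$. The exponent has a simple origin. From $t$ copies, Alice can obtain Pauli operators that connect about $t$ pairs of terms in her superposition. Both parties then probe all these pairs at once. A given pair is hit on both sides with probability about $(t/n)^2$, so there are about $t^3/n^2$ useful events.

Two things make this count exact. First, a collective measurement on $O(\sqrt n\log^2 n)$ copies lets Alice tell the terms apart without knowing $C$. It finds a small commuting set among all the ways of Bell sampling her copies. Second, an unknown support suppresses precisely the coherences that make $\sqrt n$ copies sufficient in a known subspace.

Several tools come from earlier work:

- Differences of Bell samples were used to find stabilizers by Montanaro [8].
- Our collective measurement is a square-root measurement [9], analysed in the manner of Hayashi and Nagaoka [10].
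- The relaxation of LOCC to measurements with positive partial transpose (PPT) comes from data hiding [11]. Controlling one quadratic term by an effect and another by its partial transpose also appears in Ref. [12].
- The encoding of copies in coherent states is standard [13].
- For unequal amplitudes, we adapt the Chebyshev method of Wu and Yang [14] for support-size estimation, whose $n/\log n$ rate is due to Valiant and Valiant [15].

The exponent $2/3$ also occurs in classical closeness testing [16]. In our hard instances, however, the two states have identical distributions in the computational basis.

## II. The protocol and its complexity

We label Pauli operators by $a=(x,b)\in\mathbb F_2^{2n}$, with $P_a\propto X^xZ^b$ Hermitian. They commute when $[a,a']=x\cdot b'+x'\cdot b$ vanishes. The Bell states are $|\Phi_a\rangle=(1\otimes P_a)|\Phi_0\rangle$, where $|\Phi_0\rangle\propto\sum_z|z,z\rangle$.

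**Definition 1.** A class is *verifiable to error $\epsilon$ with $(t_A,t_B)$ copies* if some LOCC protocol on $\rho^{\otimes t_A}\otimes\sigma^{\otimes t_B}$ estimates $\operatorname{tr}(\rho\sigma)$ within $\epsilon$, with probability at least $2/3$, for all $\rho,\sigma$ in the class. When we quote one number of copies, $t_A=t_B$.

**Definition 2.** A set $S\subset\mathbb F_2^n$ is *Sidon* if its unordered pairs of distinct elements have distinct sums. The class $\mathrm{CS}(n,K,R)$ consists of the states
$$C\sum_{z\in S}c_z|z\rangle,\qquad p_z:=|c_z|^2\le R/K,$$
where $C$ is any Clifford unitary and $S$ is a Sidon set of size $K$.

The parties know $K$, but not $C$, $S$ or the amplitudes. The protocol, given in Appendix A, has three stages:

1. Alice finds commuting Paulis whose joint eigenvalue, the *syndrome*, distinguishes the $K$ terms of her state.
2. She finds $m$ observables, each connecting two terms.
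3. Alice and Bob measure all these observables jointly on $N_A$ and $N_B$ copies, and form an estimate $\hat F$.

Appendix B shows that for $R\le K^{0.01}$, stage 1 uses $O(\sqrt K\log^2K)$ copies and succeeds with probability $1-o(1)$ as $K\to\infty$. Appendix A shows that, given this success,
$$|\mathbb E\hat F-\operatorname{tr}(\rho\sigma)|\le\frac1K,\qquad \operatorname{Var}\hat F\le\frac{13K^2}{mN_AN_B},\tag{1}$$
whenever $R=1$, $m\le K/300$ and $N_A,N_B\le K$. Here $\sigma$ is arbitrary and may be mixed.

## III. The copy complexity of the CW family

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb F_2^n$, so that $|W_n\rangle=n^{-1/2}\sum_i|e_i\rangle$. This basis is Sidon, and hence $\mathrm{CW}(n)\subset\mathrm{CS}(n,n,1)$. We begin with the upper bound.

**Proposition 1.** There is a constant $\gamma_1\ge1$ with the following property. Let $0<\epsilon\le1$, $t_B\le t_A\le K$ and
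$$t_A^2t_B\ge\gamma_1K^2/\epsilon^2.$$
Then a one-way LOCC protocol with $(t_A,t_B)$ copies estimates $\operatorname{tr}(\rho\sigma)$ within $\epsilon$, with probability at least $2/3$, for every $\rho\in\mathrm{CS}(n,K,1)$ and every state $\sigma$.

*Proof.* The hypotheses imply $K\ge\gamma_1/\epsilon^2$ and $t_A\ge K^{2/3}$. For large $\gamma_1$, stage 1 therefore uses at most $t_A/3$ copies and fails with probability at most $0.1$. Also $1/K\le\epsilon/2$.

Take $m=\lfloor t_A/300\rfloor$, $N_A=\lfloor t_A/3\rfloor$ and $N_B=t_B$. Stage 2 collects $2m$ distinct syndromes, and each copy gives a new one with probability at least $1/2$. By Markov's inequality it needs more than $100m\le t_A/3$ copies with probability at most $0.04$, in which case we abort. By Eq. (1) and Chebyshev's inequality, $\hat F$ is more than $\epsilon/2$ from its mean with probability at most $52K^2/(mN_AN_B\epsilon^2)$. This is below $0.1$ for large $\gamma_1$. ∎

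Next we show that this whole trade-off is optimal. Write $\Gamma$ for transposition on Bob's side. Every effect $M$ of an LOCC measurement satisfies the PPT conditions $0\le M\le1$ and $0\le M^\Gamma\le1$, and we use nothing else about LOCC.

**Proposition 2.** There is a constant $\gamma_2>0$ with the following property. Let $n$ be large, $n^{-1/2}\le\epsilon\le1/160$ and $1\le t_B\le t_A$. If $\mathrm{CW}(n)$ is verifiable to error $\epsilon$ with $(t_A,t_B)$ copies, even by a PPT measurement, then
$$t_A^2t_B\ge\gamma_2n^2/\epsilon^2.$$

*Proof.* Let $r=\lceil4\log_2n\rceil$. Set $u_i=0$ for $i\le r$. For $i>r$, draw $u_i$ independently and uniformly from the span of $e_1,\dots,e_r$. Given real numbers $\xi_i,\eta_i$, define
$$|\psi\rangle\propto\sum_i\xi_i|e_i+u_i\rangle,\qquad|\phi\rangle\propto\sum_i\eta_i|e_i+u_i\rangle.\tag{2}$$
The linear map $e_i\mapsto e_i+u_i$ is a CNOT circuit. So these states lie in $\mathrm{CW}(n)$ whenever $|\xi_i|$ and $|\eta_i|$ do not depend on $i$.

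Regard each computational basis vector as a bosonic mode. Give Alice the coherent state $|\xi_i\rangle$ in mode $e_i+u_i$ for each $i$, and vacuum elsewhere. Measuring her total particle number leaves $|\psi\rangle^{\otimes N}$, where $N$ is Poisson with mean $\sum_i\xi_i^2$. She keeps $t_A$ copies, or substitutes the all-zero state if $N<t_A$. Bob does the same with the $\eta_i$. We call this the *coherent-state experiment*.

Choose $\xi_i=s_i\sqrt{\lambda_A}$ and $\eta_i=s_i'\sqrt{\lambda_B}$, where $\lambda_{A}=100t_A/n$ and $\lambda_B=100t_B/n$. For $i\le r$ the signs are $+1$. For $i>r$ the pairs $(s_i,s_i')$ are independent, with distribution $(1+\theta ss')/4$. The overlap $\langle\psi|\phi\rangle$ has mean $(r+(n-r)\theta)/n$ and variance at most $1/n\le\epsilon^2$. It is thus within $5\epsilon$ of its mean with probability at least $0.96$.

Compare $\theta_0=1/2$ with $\theta_1=1/2+40\epsilon\le3/4$. The two means are at least $1/2$ and differ by at least $20\epsilon$, so the typical squared overlaps differ by at least $10\epsilon$. Each party has too few particles with probability below $0.011$, by Chebyshev's inequality. Thresholding the estimate therefore identifies $\theta$ with probability above $0.6$. The acceptance probability of this test satisfies
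$$\mathrm{acc}(\theta_1)-\mathrm{acc}(\theta_0)\ge0.2.\tag{3}$$

We now bound its derivative. Split $|\pm\sqrt\lambda\rangle=|\mathsf e\rangle\pm|\mathsf o\rangle$ into even and odd particle numbers. Let $|\mathsf f\rangle$ be $|\mathsf e\rangle$ with its vacuum component removed. Then
$$\|\mathsf o\|^2=e^{-\lambda}\sinh\lambda\le\lambda,\qquad\|\mathsf f\|^2=\tfrac12(1-e^{-\lambda})^2\le\tfrac12\min(\lambda,\lambda^2).$$
Below, first tensor factors use $\lambda_A$ and second factors use $\lambda_B$. Write $\{u,v\}=|u\rangle\langle v|+|v\rangle\langle u|$. Averaged over the signs, the two-mode state for each $i>r$ is $\tau_\theta=\tau_0+\theta\Delta$, where
$$\tau_0=\sum_{u,v\in\{\mathsf e,\mathsf o\}}|u,v\rangle\langle u,v|,\qquad\Delta=\{\mathsf e,\mathsf o\}\otimes\{\mathsf e,\mathsf o\}.$$

Put $\mathcal S(Y)=Y+Y^\dagger+Y^\Gamma+Y^{\dagger\Gamma}$. For real vectors, $\mathcal S(|u,u'\rangle\langle v,v'|)=\{u,v\}\otimes\{u',v'\}$. Expanding $\{\mathsf e-\mathsf f,\mathsf o\}\otimes\{\mathsf e-\mathsf f,\mathsf o\}$ gives
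$$\Delta=\mathcal S(|w\rangle\langle0,0|)+\mathcal S(V),$$
where $|w\rangle=e^{-(\lambda_A+\lambda_B)/2}|\mathsf o,\mathsf o\rangle$ has norm at most one, and
$$V=|\mathsf f,\mathsf o\rangle\langle\mathsf o,\mathsf e|+|\mathsf o,\mathsf f\rangle\langle\mathsf e,\mathsf o|-|\mathsf f,\mathsf f\rangle\langle\mathsf o,\mathsf o|.$$

By parity, $\operatorname{tr}V=0$. For $0\le\theta\le3/4$ we have $\tau_\theta\ge\tau_0/4$, and the two operators have the same support. The four vectors defining $\tau_0$ are orthogonal, so
$$\operatorname{tr}(V\tau_\theta^{-1}V^\dagger)\le4\big(\|\mathsf f\otimes\mathsf o\|^2+\|\mathsf o\otimes\mathsf f\|^2+\|\mathsf f\otimes\mathsf f\|^2\big)\le5\lambda_A^2\lambda_B.$$
Lemma 3 in Appendix C and Eq. (3) now yield
$$0.2\le40\epsilon\Big(4/n+4\sqrt{5n\lambda_A^2\lambda_B}\Big).$$
The first term contributes at most $1/n$. Substituting $\lambda_A$ and $\lambda_B$ proves the claim. ∎

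Thus verifying $\mathrm{CW}(n)$ takes $\Theta((n/\epsilon)^{2/3})$ copies for all $\sqrt{\gamma_1/n}\le\epsilon\le1/160$. The hard states are sparse in the computational basis, so even telling the parties the stabilizer basis would save only a constant factor.

It remains to compare this with learning.

**Proposition 3.** Learning an unknown state in $\mathrm{CW}(n)$ to trace distance $1/4$, with probability $2/3$, takes $\Theta(n)$ copies.

*Proof.* For the lower bound, use the states $|\psi\rangle$ of Eq. (2) with $\xi_i=1$ and $r=\lfloor n/2\rfloor$. Let $(u_i)_{i>r}$ range over a Reed–Solomon code over $\mathbb F_{2^r}$ of length $n-r$ and dimension $\lceil(n-r)/2\rceil$. This gives at least $2^{n(n-1)/8}$ states. Two codewords agree in at most half their positions, so the overlaps are at most $3/4$ and the trace distances exceed $1/2$. A learner therefore identifies the state. But a measurement on $nt$ qubits identifies a uniformly random member with probability at most $2^{nt-n(n-1)/8}$. Hence $t=\Omega(n)$.

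For the upper bound, run stage 1 and measure the syndromes of $5n$ more copies. These contain $2n$ disjoint pairs with equal syndromes, each in a state $(C|z\rangle)^{\otimes2}$. Bell measure each pair and add the label $a_1$ from stage 1. By Appendix A, the results are independent uniform labels of the group $\{CZ^bC^\dagger\}$. They generate it up to signs with probability at least $1-2^{-n}$, which determines the basis $\{C|z\rangle\}$.

Now measure $T$ copies in that basis. The unobserved vectors carry expected weight $\sum_zp_z(1-p_z)^T\le n/T$, which is a small constant for suitable $T=O(n)$. Project further copies onto the span of the observed vectors. Pure-state tomography in this space, of dimension at most $n$, takes $O(n)$ copies at fixed accuracy [17]. ∎

## IV. Unequal amplitudes

Ref. [4] points out that rDIPE also handles sparse states whose amplitudes differ in modulus. For the optimal protocol, this change matters a great deal. Let $\mathrm{CW}^*(n)$ consist of the states $C\sum_ic_i|e_i\rangle$ with $C$ a real Clifford unitary, $c_i$ real and $c_i^2\le n^{-0.99}$. The proof of Proposition 3 applies unchanged, so learning still takes $\Theta(n)$ copies.

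**Proposition 4.** For each fixed $0<\epsilon\le1/3$, verifying $\mathrm{CW}^*(n)$ takes $\Theta(n/\log n)$ copies. More precisely:

(a) $O(K/\log K)$ copies suffice for $\rho\in\mathrm{CS}(n,K,K^{0.01})$ and arbitrary $\sigma$, as $K\to\infty$.

(b) $\Omega(n/\log n)$ copies are necessary, even for PPT measurements, and even if all $|c_i|$ are within a factor $O(\log n)$ of each other.

The proof is in Appendix D. Informally, Alice obtains a pair of terms with probability $p_zp_{z'}$ and must correct for this weight. Once the weights are unknown, doing so is as hard as estimating the support size of a distribution.

## V. Conclusions

CW states are polynomially cheaper to verify than to learn, against every learning method and with no computational assumption. After an optimal verification at fixed accuracy, all the copies used by both parties together would not have sufficed to reconstruct a general CW state. With mildly unequal amplitudes, only a logarithmic saving remains.

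These results concern the number of copies, and we have not optimized the constants. Stage 1 is a collective measurement, for which we give no polynomial-time implementation. We also require Alice's state to lie exactly in the class. It is open whether $n^{2/3}$ copies suffice in polynomial time, or in the presence of constant noise on both sides.

## Appendix A: The algorithm

Call a tuple $\mathbf a=(a_1,\dots,a_k)$ *compatible* if the operators $P_{a_i+a_j}$ all commute. Set $k=\lceil24\log_2K\rceil$ and $\ell=\lceil\sqrt K\ln K\rceil$. Operator inverses are taken on the support.

**Algorithm 1.**

1. Alice takes $k$ blocks of $\ell$ copies. Let $I$ specify one pair of copies in each block. For compatible $\mathbf a$, let $E_{I,\mathbf a}$ project the $j$th pair onto $|\Phi_{a_j}\rangle$ for every $j$. With $G=\sum_{I,\mathbf a}E_{I,\mathbf a}$, she measures $\{G^{-1/2}E_{I,\mathbf a}G^{-1/2}\}$, aborting on $\ker G$. The operators $P_{a_j+a_1}$ define the syndrome.

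2. She measures the syndromes of fresh copies until $2m$ values have appeared. She keeps the first copy with each value and pairs these copies in order. She Bell measures pair $j$, obtaining $a'_j$, and sets $O_j=P_{a'_j+a_1}Q_j$. Here $Q_j$ projects onto the two syndrome spaces of that pair. She aborts unless this Pauli exchanges the two spaces.

3. Alice and Bob perform the measurement with projectors $(Q_j\pm O_j)/2$, $j\le m$, and $1-\sum_jQ_j$, on $N_A$ and $N_B$ copies respectively. This gives empirical means $\hat\alpha_j,\hat\beta_j$ for $\alpha_j=\operatorname{tr}(O_j\rho)$ and $\beta_j=\operatorname{tr}(O_j\sigma)$. Bob outputs
$$\hat F=\frac{K(K-1)}{2m}\sum_{j=1}^m\hat\alpha_j\hat\beta_j.$$

We may analyse the algorithm with $C=1$. Indeed, $C$ and its complex conjugate act identically on Paulis up to signs, so $CC^T$ is a Pauli up to a phase. Consequently $(C\otimes C)|\Phi_a\rangle\propto|\Phi_{\varphi(a)+a_0}\rangle$, where $\varphi$ is the symplectic map of $C$ and $a_0$ is fixed. The algorithm uses Bell labels only through sums of two, so $a_0$ cancels. Signs of Paulis only relabel syndromes or cancel in $\hat\alpha_j\hat\beta_j$. The output distribution is thus unchanged when both inputs are conjugated by $C$.

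With $C=1$, we say that stage 1 *succeeds* if every $a_j$ has the form $(0,b_j)$ and the elements of $S$ have distinct syndromes. Assume this. Let $\pi_z$ be the probability that $\sigma$ has the syndrome of $z$, so that $\sum_{z\in S}\pi_z\le1$. Pair $j$ is in a state $|z,z'\rangle$, and therefore $a'_j+a_1=(z+z',b)$ with $b$ uniform.

**Lemma 1.** For this pair,
$$\mathbb E_b[\alpha_j\beta_j]=\rho_{zz'}\sigma_{z'z}+\rho_{z'z}\sigma_{zz'},\qquad\alpha_j^2\le4p_zp_{z'},\qquad\beta_j^2\le4\pi_z\pi_{z'}.\tag{A1}$$
Write $\bar p_j=p_z+p_{z'}$ and $\bar\pi_j=\pi_z+\pi_{z'}$. Given all the $O_j$ and real weights $|\omega_j|\le1$, the sum $\sum_j\omega_j\hat\alpha_j\hat\beta_j$ has mean $\sum_j\omega_j\alpha_j\beta_j$ and variance at most
$$\sum_j\Big(\frac{\bar p_j\beta_j^2}{N_A}+\frac{\alpha_j^2\bar\pi_j}{N_B}+\frac{\bar p_j\bar\pi_j}{N_AN_B}\Big).\tag{A2}$$

*Proof.* Averaging over $b$ gives
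$$\mathbb E_b\,P_{(x,b)}\otimes P_{(x,b)}=\sum_y|y+x\rangle\langle y|\otimes|y\rangle\langle y+x|.$$
Since $Q_j\rho Q_j$ is supported on $|z\rangle$ and $|z'\rangle$, only $y=z,z'$ contribute. The inequalities in (A1) follow from Cauchy–Schwarz, because $O_j$ exchanges the two syndrome spaces.

The error vectors $\hat\alpha-\alpha$ and $\hat\beta-\beta$ are independent and centered. Their covariance matrices are at most $\operatorname{diag}(\bar p_j)/N_A$ and $\operatorname{diag}(\bar\pi_j)/N_B$. Expanding the product gives three uncorrelated error terms, with the variance bounds in (A2). ∎

We now derive Eq. (1). When $R=1$, the $2m$ elements of $S$ are drawn uniformly without replacement. By (A1),
$$\mathbb E\hat F=\sum_{z\ne z'}\rho_{zz'}\sigma_{z'z}=\operatorname{tr}(\rho\sigma)-\frac1K\sum_{z\in S}\sigma_{zz},$$
which bounds the bias. Moreover, $\mathbb E\beta_j^2\le4/(K(K-1))$ and $\mathbb E\bar\pi_j\le2/K$. Hence $\mathbb E(\alpha_j\beta_j)^2\le v_0:=16/(K^3(K-1))$.

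To bound covariances, let $f(z,z')$ be $\mathbb E_b[\alpha_j\beta_j]$ minus its mean. The sum of $f(z,z')f(y,y')$ over disjoint ordered pairs is minus its sum over intersecting ones. Each ordered pair meets at most $4K$ ordered pairs. Two different terms $\alpha_j\beta_j$ therefore have covariance at most $4Kv_0/((K-2)(K-3))\le v_0/m$. It follows that $\operatorname{Var}\sum_j\alpha_j\beta_j\le2mv_0$. Adding (A2) and rescaling gives
$$\operatorname{Var}\hat F\le\frac8m+\frac{2K}{mN_A}+\frac{2K}{mN_B}+\frac{K^2}{mN_AN_B},$$
which implies Eq. (1).

## Appendix B: Finding the syndrome

**Lemma 2.** For $R\le K^{0.01}$, stage 1 succeeds with probability $1-o(1)$ as $K\to\infty$, uniformly over $n$ and $\mathrm{CS}(n,K,R)$.

*Proof.* We first show that independent Bell samples, conditioned on compatibility, have the required form. We then show that the square-root measurement reproduces this conditioning.

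*Independent samples.* Let $\kappa=\sum_zp_z^2\ge1/K$ and $\zeta=R^2/\sqrt K$. Take $K$ large enough that $\zeta\le1/16$. Call a sum of two distinct elements of $S$ an *edge*. The Bell distribution is
$$q(x,b)=2^{-n}\Big|\sum_z(-1)^{b\cdot z}c_zc_{z+x}\Big|^2.$$
The Sidon property gives three facts.

- The vector $x$ is either zero, with probability $\kappa$, or an edge. Each edge has probability at most $2\kappa R^2/K$.
- Given an edge $x$, the vector $b$ is uniform on $x^\perp$.
- Given $x=0$, and for $y\ne0$, the coefficient $\mathbb E(-1)^{b\cdot y}$ vanishes unless $y$ is an edge. For an edge its modulus is at most $2R^2/K$.

An affine subspace of dimension $d$ contains at most $\sqrt K\,2^{3d/4}$ edges. To see this, enclose it in a linear space of dimension at most $d+1$. A coset of that space containing $s$ points of $S$ has $\binom s2\le2^{d+1}$, so $s-1\le2^{d/2+1}$. Summing over cosets gives at most $K2^{d/2}$ edges. Now take the geometric mean with the trivial bound $2^d$.

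Let $Y$ be a linear space of dimension $d$, and prescribe the values $b\cdot y$ for $y\in Y$, in a way that may depend on $x$. Given $x=0$, Fourier inversion shows that they are attained with probability at most $2^{-d}+2\zeta2^{-d/4}$. Given an edge, the probability is at most $2^{1-d}$. Hence
$$\Pr[\text{values attained}]\le2\cdot2^{-d/4}.\tag{B1}$$
For $d\ge1$ and any coset $Y'$ of $Y$, the edge count also gives
$$\Pr[x\in Y',\ \text{values attained}]\le\kappa\big(2^{-d}+6\zeta2^{-d/4}\big)\le\kappa2^{-d/4}.\tag{B2}$$

Consider $k$ independent samples whose $x$-parts have affine dimension $d\ge1$. There are at most $k^{d+1}$ choices of indices for an affine basis, and by symmetry we may put them first. Given the earlier samples and $x_j$, compatibility prescribes $b_j\cdot(x_i+x_1)$ for all $i<j$. Apply (B1) with dimension $j-2$ to samples $j=2,\dots,d+1$, and apply (B2) to the remaining $k-d-1$ samples. The dimensions add up to
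$$d(d-1)/2+d(k-d-1)\ge d(k-2)/2.$$
Including the case where all $x_j$ equal the same edge, we obtain
$$\delta_1:=\kappa^{-k}\Pr[\text{compatible, some }x_j\ne0]\le K^2\Big(\frac{2R^2}K\Big)^k+\sum_{d\ge1}(kK)^{d+1}2^{d-d(k-2)/8}.$$
The $d$th summand is at most $(4k^2/K)^d$, so $\delta_1=o(1)$.

If all $x_j=0$, then $z$ and $z'$ share a syndrome only if the bits $b_j\cdot(z+z')$ all agree. Therefore
$$\delta_2:=\kappa^{-k}\Pr[\text{all }x_j=0,\text{ two syndromes agree}]\le K^2\big(\tfrac12+R^2/K\big)^k=o(1).$$

*The measurement.* Set $\mu=\binom\ell2\kappa\ge\frac13\ln^2K$. Rescale every $E_{I,\mathbf a}$, and hence $G$, by $\mu^{-k}$. This does not change the measurement. In the input state $\Psi$ of the $k\ell$ copies, we now have
$$\sum_I\langle E_{I,\mathbf a}\rangle=\kappa^{-k}\prod_jq(a_j).$$

Let $G_0\le G$ collect the terms with all $x_j=0$. Since $\sum_b|\Phi_{(0,b)}\rangle\langle\Phi_{(0,b)}|=\sum_z|z,z\rangle\langle z,z|$, we have $G_0=\prod_j(H_j/\mu)$. Here the diagonal operator $H_j$ counts equal pairs in block $j$. In the state $\Psi$, these counts are independent, with mean $\mu$ and variance at most $\mu(1+2\ell R/K)\le2\mu$.

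The square root is operator monotone, and $\langle G-G_0\rangle=\delta_1$. Using also $|1-\sqrt y|\le|1-y|$, we find
$$\delta_3:=\|(1-\sqrt G)\Psi\|^2\le\langle(1-\sqrt{G_0})^2\rangle+\delta_1\le(1+2/\mu)^k-1+\delta_1=o(1).$$
In particular, the abort probability is at most $\delta_3$.

Let $B\le G$ be the sum of the $E_{I,\mathbf a}$ over unsuccessful outcomes. Then $\langle B\rangle=\delta_1+\delta_2$ and $\|B^{1/2}G^{-1/2}\|\le1$. Writing $\Psi=\sqrt G\,\Psi+(1-\sqrt G)\Psi$ gives
$$\|B^{1/2}G^{-1/2}\Psi\|\le\sqrt{\delta_1+\delta_2}+\sqrt{\delta_3}=o(1).$$
The square of the left side is the probability of an unsuccessful outcome. ∎

## Appendix C: PPT tests with an unknown support

Consider the coherent-state experiment with $r=\lceil4\log_2n\rceil$ and fixed amplitudes for $i\le r$. Let the real pairs $(\xi_i,\eta_i)$, $i>r$, be independent and identically distributed with finite support. Suppose that
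$$\mathbb E\,|\xi_i,\eta_i\rangle\langle\xi_i,\eta_i|=\tau_\theta=\tau_0+\theta\Delta.$$

**Lemma 3.** Suppose $\Delta=\mathcal S(|w\rangle\langle0,0|)+\mathcal S(V)+U$, where $w\perp|0,0\rangle$, $\operatorname{tr}V=0$, and $V$ vanishes on $\ker\tau_\theta$. Then every PPT test satisfies
$$|\mathrm{acc}'(\theta)|\le\frac{4\|w\|}n+4\sqrt{n\operatorname{tr}(V\tau_\theta^{-1}V^\dagger)}+n\|U\|_1.$$

In both applications these operators are finite sums of finite-rank product operators, so their partial transposes are well defined.

*Proof.* Let $\mathcal N$ be the channel that moves each pair of modes to its random position $e_i+u_i$, appends the fixed modes, and extracts the copies. It is a mixture of products of local channels with real Kraus operators, so it commutes with $\Gamma$. Define
$$\mathcal D(Y)=\sum_{i>r}\tau_\theta\otimes\cdots\otimes Y\otimes\cdots\otimes\tau_\theta,$$
with $Y$ in position $i$. For the accepting effect $M$, we have $\mathrm{acc}'(\theta)=\operatorname{tr}[M\mathcal N\mathcal D(\Delta)]$. The contribution of $U$ is at most $n\|U\|_1$.

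Since $\tau_\theta^\Gamma=\tau_\theta$, the map $\mathcal N\mathcal D$ commutes with both $\Gamma$ and the adjoint. Together with $\|M\|,\|M^\Gamma\|\le1$, this gives
$$|\operatorname{tr}[M\mathcal N\mathcal D(\mathcal S(Y))]|\le4\|\mathcal N\mathcal D(Y)\|_1.$$

First take $Y=|w\rangle\langle0,0|$. The $2^r$ relocated versions of $w$ are orthogonal, because $w$ has no vacuum component. The relocated versions of the vacuum all coincide. Averaging over $u_i$ thus reduces the trace norm to $2^{-r/2}\|w\|\le\|w\|/n^2$. Different indices use disjoint sets of modes, and channels contract the trace norm. Hence $\|\mathcal N\mathcal D(Y)\|_1\le\|w\|/n$.

Now take $Y=V$. Put $A=V\tau_\theta^{-1}$ and $\Omega=\tau_\theta^{\otimes(n-r)}$, so that $\mathcal D(V)=\sum_iA_i\Omega$. By Cauchy–Schwarz,
$$\|\mathcal D(V)\|_1^2\le\Big\|\sum_iA_i\sqrt\Omega\Big\|_2^2=(n-r)\operatorname{tr}(V\tau_\theta^{-1}V^\dagger).$$
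The cross terms vanish because $\operatorname{tr}(A\tau_\theta)=\operatorname{tr}V=0$. ∎

## Appendix D: Proof of Proposition 4

Let $T_L$ be the Chebyshev polynomial of degree $L$. Both parts use the identity
$$T_L\Big(\frac{v+u}{v-u}\Big)=\cosh\big(2L\operatorname{artanh}\sqrt{u/v}\big),\qquad0<u<v.\tag{D1}$$

**Upper bound.** Let $R=K^{0.01}$, $\chi=\epsilon^2/100$ and $t=\lceil\gamma K/\ln K\rceil$, where $\gamma$ will depend only on $\epsilon$. Take $K$ large. Put $L=\lfloor(\ln K)/300\rfloor$, $u=\chi t/K$ and $v=4L$, and define
$$g(y)=T_L\Big(\frac{v+u-2y}{v-u}\Big)\Big/T_L\Big(\frac{v+u}{v-u}\Big).$$
By (D1) the denominator is at least $\frac12e^{\sqrt{Lu}}$, which exceeds $1/\chi$ for large $\gamma$. The numerator has modulus at most $1$ on $[u,v]$, and at most $(8y/v)^L\le e^y$ for $y\ge v$. Thus $e^{-y}|g(y)|$ is at most $\chi$ for $y\ge u$, and it is at most $1$ on $[0,u]$.

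On the circle $|y|=v$, the argument of the numerator has modulus at most $7$, so $|g|\le15^L$. Cauchy's estimate gives $|g^{(j)}(0)|\le j!\,15^L/v^j\le15^L$ for $j\le L$. Hence $h(j)=1-g^{(j)}(0)$ satisfies $h(0)=0$ and $|h(j)|\le K^{0.01}$ for all $j$.

Run Algorithm 1 with $m=\lceil K^{1/3}\rceil$ and $N_A=N_B=t$. In stage 2 use exactly $2m$ copies, and abort if a syndrome repeats. This has probability at most $2m^2R/K=o(1)$.

Alice also measures the syndromes of a Poisson number of copies, with mean $t$. This number exceeds $2t$ with probability $o(1)$, in which case she aborts. Ignoring that cutoff, the counts $\nu_z$ are independent Poisson variables with means $tp_z$. Define $\omega_z=t\,h(\nu_z+1)/(\nu_z+1)$. Then $|\omega_z|\le K^{1.01}$ and
$$p_z\,\mathbb E\omega_z=\mathbb E\,h(\nu_z)=1-e^{-tp_z}g(tp_z)=:d_z.$$
If pair $j$ consists of $z_j$ and $z_j'$, the output is now
$$\hat F=\frac1{2m}\sum_j\omega_{z_j}\omega_{z_j'}\hat\alpha_j\hat\beta_j.$$

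We have $\mathbb E\pi_{z_j}\le R/K$. By (A1) and (A2), replacing $\hat\alpha_j\hat\beta_j$ with $\alpha_j\beta_j$ therefore has mean-square cost at most $5K^{2.07}/(mt^2)=o(1)$, on the event that no syndrome repeats.

On that event, the terms $Y_j=\frac12\omega_{z_j}\omega_{z_j'}\alpha_j\beta_j$ can be coupled to independent terms. To do so, give each $j$ its own Poisson counts, and set $Y_j=0$ if $z_j=z_j'$. For these independent terms, (A1) gives
$$\mathbb EY_j^2\le4K^{0.08}=o(m),\qquad\mathbb EY_j=\sum_{z\ne z'}d_zd_{z'}\rho_{zz'}\sigma_{z'z}.$$
So $\hat F-\mathbb EY_j\to0$ in probability.

Finally, let $\psi=\sum_zc_z|z\rangle$ and $\tilde\psi=\sum_zd_zc_z|z\rangle$. Then $\mathbb EY_j$ is within $4R/K$ of $\langle\tilde\psi|\sigma|\tilde\psi\rangle$. Terms with $p_z<\chi/K$ have total weight at most $\chi$, so $\|\tilde\psi-\psi\|^2\le\chi+\chi^2\le2\chi$. The bias is therefore at most $2\sqrt{2\chi}+2\chi+4R/K<\epsilon/2$, which proves (a).

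**Lower bound.** Now put $v=\ln n$, $L=\lceil11\log_2n\rceil$ and $u=v/(4L)^2$. Let $y_0,\dots,y_L$ be the extremal points of $T_L$, rescaled to $[u,v]$. Let $w_j$ be the Lagrange weights, so that $\sum_jw_jP(y_j)=P(0)$ for every polynomial $P$ of degree at most $L$. These weights alternate in sign. Taking $P$ to be the rescaled $T_L$ and using (D1) gives
$$1\le\Lambda:=\sum_j|w_j|=\cosh\big(2L\operatorname{artanh}\tfrac1{4L}\big)\le1.14.$$

In the coherent-state experiment, set $\xi_i=\eta_i=\sqrt u$ for $i\le r$. For each $i>r$, draw $j$ with probability $|w_j|/(Zy_j)$, where $Z$ normalizes. Set $(\xi_i,\eta_i)=(s,s')\sqrt{y_j}$, with signs distributed as $(1+\theta ss'\operatorname{sgn}w_j)/4$. The moduli are within a factor $4L$ of each other, so the states (2) lie in $\mathrm{CW}^*(n)$ for large $n$.

We have $\mathbb E\xi_i^2=\Lambda/Z\in[u,v]$ and $\mathbb E\xi_i\eta_i=\theta/Z$. The corresponding sums fluctuate by $O(v\sqrt n)=o(nu)$. Thus $\langle\psi|\phi\rangle-\theta/\Lambda\to0$ in probability. With probability $1-o(1)$, the squared overlap is $o(1)$ at $\theta=0$ and exceeds $3/4$ at $\theta=1$. Each party also has at least $nu/2$ particles with probability $1-o(1)$. A verifier with error $1/3$ using at most $nu/2$ copies would therefore achieve
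$$\mathrm{acc}(1)-\mathrm{acc}(0)\ge1/3-o(1).\tag{D2}$$

For this ensemble $\Delta=Z^{-1}\sum_jw_jf(y_j)$, where $f(y)=D_y\otimes D_y/y$ and, in the number basis,
$$D_y=e^{-y}\sum_{i+i'\text{ odd}}\frac{y^{(i+i')/2}}{\sqrt{i!\,i'!}}|i\rangle\langle i'|.$$
For complex $y$, the operator $D_y$ is half the difference of two rank-one operators of trace norm at most $e^{2|y|}$. The function $f$ is entire, with $f(0)=\mathcal S(|1,1\rangle\langle0,0|)$. By Cauchy's estimate on $|y|=2v$, its Taylor polynomial of degree $L$ has trace-norm error at most $e^{8v}2^{-L}\le n^{-3}$ on $[0,v]$. The defining property of the $w_j$ then gives
$$\Delta=\mathcal S(Z^{-1}|1,1\rangle\langle0,0|)+U,\qquad\|U\|_1\le vn^{-3},\qquad Z^{-1}\le v.$$
Lemma 3 with $V=0$ bounds $|\mathrm{acc}'(\theta)|$ by $4v/n+v/n^2=o(1)$, contradicting (D2). Since $nu/2=\Theta(n/\log n)$, this proves (b). ∎
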